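# On solving two-stage stochastic set cover problems from marginals of order $k$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how well the Shmoys–Swamy relaxation of stochastic set cover can be solved when one knows only the probabilities that given $k$ or fewer elements are requested together. Let scenarios have at most $t\ge k$ elements, and let the weights grow between the stages by a factor of at most $\lambda\ge2$. In the worst case over all set systems, these probabilities determine the optimal value up to a factor of order $t/k$. Solving the problem for an arbitrary distribution that matches them loses a factor of order $t/k+\min\{\lambda,(t/k)^2\}$. The best decision based on them loses only $O(\min\{\lambda,\sqrt t,(t/k)^{2/3}\})$. This last estimate is sharp within $O(\sqrt{\log t})$, and within a constant when $\log k/\log t$ stays away from $1/4$. For unrestricted scenarios on $n$ elements and $k\le n^{1/6}$, the corresponding order is $\min\{\lambda,\sqrt n/k\}$.

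## 1 Introduction

We study the two-stage problem

$$
\operatorname*{Min}_{x\ge0}\ \big\{f_P(x):=c(x)+\mathbb E_P[F_A(x)]\big\},\qquad c(x):=\sum_{S\in\mathfrak S}w_S^Ix_S, \tag{1}
$$

where

$$
F_A(x):=\min_{r\ge0}\Big\{\sum_{S\in\mathfrak S}w_S^{II}r_S:\ \sum_{S\ni e}(x_S+r_S)\ge1,\ e\in A\Big\}.
$$

The family $\mathfrak S$ consists of $m$ sets covering a universe $U$ of $n$ elements, and the weights satisfy $0<w_S^I\le w_S^{II}\le\lambda w_S^I$. The scenario $A\subset U$ has distribution $P$ and is nonempty with positive probability. Only sets with $|A|\le t$ are admitted as scenarios, so that $t=n$ means no restriction. We write $\mathsf{Opt}(P)$ for the optimal value of (1).

Shmoys and Swamy [15] introduced this relaxation of stochastic set cover and solved it to a prescribed relative accuracy from polynomially many sampled scenarios. Sample average approximation achieves the same [4, 12]. In the proof of Nemirovski and Shapiro [12, Lemma 1], a good deal is deduced from the probabilities $p_e:=P\{e\in A\}$ alone. They bound $\mathsf{Opt}(P)$ from below, and they identify sets that no optimal solution buys in the first stage. It is natural to ask how far information of this kind can take us.

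Suppose, then, that we know the *marginals of order $k$*,

$$
p_T:=P\{T\subset A\},\qquad T\subset U,\ |T|\le k.
$$

Let $\mathcal P$ be the polytope of all scenario distributions with these marginals. The weighted set system together with $\mathcal P$ is called an *instance*. We attach three numbers to it:

$$
\mathsf{Val}:=\sup_{P,Q\in\mathcal P}\frac{\mathsf{Opt}(P)}{\mathsf{Opt}(Q)},\qquad
\mathsf{Match}:=\sup_{\substack{P,Q\in\mathcal P\\ x\in\arg\min f_Q}}\frac{f_P(x)}{\mathsf{Opt}(P)},\qquad
\mathsf{Best}:=\inf_{x\ge0}\,\sup_{P\in\mathcal P}\frac{f_P(x)}{\mathsf{Opt}(P)}.
$$

The first is the remaining uncertainty in the optimal value. The second is the guarantee of moment matching (cf. [6, 11]), in which one solves (1) for some distribution with the right marginals. The third is the best guarantee that any decision based on the marginals can have.

The number $\mathsf{Best}$ also limits sampling methods that test at most $k$ elements for membership in each sampled scenario, whatever the sample size. Indeed, the law of the output of such a method depends only on the marginals. Since $f_P$ is convex, the expected cost of the output is at least the cost of its mean.

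Two lines of earlier work are closest to this question. For $m=1$, the expected second-stage cost is a multiple of the probability of a union of $n$ events. Linial and Nisan [10] proved that marginals of order $k\le\sqrt n$ determine this probability up to a factor of order $n/k^2$, and no better. Sherstov [14] treated other symmetric functions of the events, and distributions with equal marginals are studied in general in [2]. For $k=1$, Agrawal, Ding, Saberi and Ye [1] compared the product distribution with the most expensive distribution in $\mathcal P$. They showed that in stochastic set cover, assuming independence can lose a factor $\Omega(\sqrt n\log\log n/\log n)$. We know of no earlier sharp estimates of the three numbers above for general set systems and general $k$.

In section 2 we compare expected costs under distributions from $\mathcal P$. In section 3 we find the worst-case orders of all three numbers in terms of $t$, $k$ and $\lambda$, apart from a factor of at most $O(\sqrt{\log t})$ in $\mathsf{Best}$ for $k$ near $t^{1/4}$. In section 4 we give estimates in terms of $n$. These are sharp for $k\le n^{1/4}$ in the case of $\mathsf{Val}$ and for $k\le n^{1/6}$ in the case of $\mathsf{Best}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants.

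## 2 Estimates of the expected cost

For $v\in\mathbb R^U$ and $B\subset U$, let $v_B$ be $v$ with its coordinates outside $B$ set to zero, and let $v(B):=\sum_{e\in B}v_e$. Put

$$
\mathcal M:=\{\mu\in\mathbb R_+^U:\mu(S)\le w_S^{II},\ S\in\mathfrak S\},\qquad h(v):=\max_{\mu\in\mathcal M}v^{\top}\mu,\qquad \chi_e(x):=\Big[1-\sum_{S\ni e}x_S\Big]_+ .
$$

The set $\mathcal M$ is convex and compact, and $\mu\in\mathcal M$ implies $\mu_B\in\mathcal M$. The function $h$ is monotone and sublinear. By duality, $F_A(x)=h(\chi(x)_A)$. In particular, if $\mu\in\mathcal M$ vanishes outside $A$, then

$$
c(x)+F_A(x)\ge\mu(U)+\sum_{S\in\mathfrak S}\big(w_S^I-\mu(S)\big)x_S. \tag{2}
$$

A function of $A$ has *degree at most $\ell$* if it is a linear combination of the indicators $\mathbf 1\{T\subset A\}$ with $|T|\le\ell$. Degrees are subadditive under multiplication, and $|A\cap Y|$ has degree at most one. A function of degree at most $k$ has the same expectation under all $P\in\mathcal P$.

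We use decision rules for the dual variables (cf. [9]), but allow them to be infeasible by a controlled factor. A *dual rule* for $v\in\mathbb R_+^U$ with *factor* $\Lambda(\cdot)$ is a vector function $A\mapsto\mu^A$ of degree at most $k$ such that, for every scenario $A$,

$$
\mu^A\text{ vanishes outside }A,\qquad \mu^A\in\Lambda(A)\,\mathcal M,\qquad v^{\top}\mu^A\ge h(v_A).
$$

Suppose that every $v\in\mathbb R^U_+$ has a dual rule with factor at most $\Gamma$, where $\Gamma\ge1$. For $v=\chi(x)$ and $P,Q\in\mathcal P$ we get

$$
\mathbb E_Ph(v_A)\le\mathbb E_P[v^{\top}\mu^A]=\mathbb E_Q[v^{\top}\mu^A]\le\Gamma\,\mathbb E_Qh(v_A),
$$

and therefore

$$
f_P(x)\le\Gamma f_Q(x),\qquad x\ge0,\quad P,Q\in\mathcal P. \tag{3}
$$

Our rules are built from the Fejér kernel. For an integer $d\ge1$, define a polynomial $g_d$ of degree $d$ by

$$
g_d(\sin^2\varphi):=1-\left(\frac{\sin((d+1)\varphi)}{(d+1)\sin\varphi}\right)^2=\frac{2}{(d+1)^2}\sum_{i,j=0}^d\sin^2((i-j)\varphi).
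$$

Then $g_d(0)=0$, and for $0<y\le1$,

$$
\tfrac18\min\{1,d^2y\}\le g_d(y)\le\min\{1,d^2y\},\qquad 1-g_d(y)\le\frac1{d^2y}. \tag{4}
$$

To see this, write $y=\sin^2\varphi$ with $0<\varphi\le\pi/2$. The first expression gives $g_d\le1$ and the last inequality. The second, with $|\sin j\varphi|\le|j|\sin\varphi$, gives $g_d(y)\le(d^2+2d)y/3\le d^2y$. If $(d+1)\varphi\le\pi/2$, it also gives $g_d(y)\ge4\pi^{-2}(d^2+2d)y/3\ge d^2y/8$. Otherwise $(d+1)\sin\varphi\ge\sqrt2$, and so $g_d(y)\ge1/2$.

The random experiment in the next proof imitates the output distribution of Grover's search (cf. [3]). No facts about quantum algorithms are used.

**Lemma 1** *Let $v\in\mathbb R_+^U$ and $Y\subset U$. Let $M$ and $d\le\ell$ be positive integers, and put $W:=128\max\{1,M/(\ell d)\}$. There is a vector function $\xi^A$ of degree at most $\ell$ such that, whenever $a:=|A\cap Y|\le M$: (i) $\xi^A$ vanishes outside $A$ and belongs to $W\mathcal M$; (ii) if also $a\le4M/d^2$, then $v^{\top}\xi^A\ge h(v_{A\cap Y})$.*

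**Proof.** Let $\tilde g(y):=g_d(y)/y$, a polynomial of degree $d-1$. Consider a trial that returns $e\in Y$ with probability $\mathbf 1\{e\in A\}\,\tilde g(a/M)/M$ and returns nothing with probability $1-g_d(a/M)$. These numbers have degree at most $d$ as functions of $A$. By (4), they form a probability distribution when $a\le M$.

Make $\lfloor\ell/d\rfloor$ independent trials, and let $B\subset A\cap Y$ be the set of returned elements. The probability of each value of $B$ has degree at most $\ell$. For every $B$ fix, independently of $A$, a vector $\zeta^B\in\mathcal M$ that vanishes outside $B$ and satisfies $v^{\top}\zeta^B=h(v_B)$. Then $\xi^A:=W\,\mathbb E[\zeta^B]$ has degree at most $\ell$ and satisfies (i).

Let $1\le a\le4M/d^2$. By (4), one trial returns a given $e\in A\cap Y$ with probability $g_d(a/M)/a\ge d^2/(32M)$. There are at least $\ell/(2d)$ trials, so

$$
\mathsf{Prob}\{e\in B\}\ge\tfrac12\min\{1,\ell d/(64M)\}\ge1/W.
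$$

Hence $v^{\top}\xi^A=W\,\mathbb Eh(v_B)\ge h(W\,\mathbb Ev_B)\ge h(v_{A\cap Y})$. For $a=0$, assertion (ii) is trivial. ∎

**Lemma 2** *Let $k\le t$, let $v\in\mathbb R_+^U$ vanish outside $Z$, and write $a:=|A\cap Z|$. Then $v$ has: (i) a dual rule with factor $a$; (ii) a dual rule with factor $\Lambda(A)\lesssim1+t/k^2+\sqrt{ta}/k$.*

**Proof.** Put $w_e:=\min_{S\ni e}w_S^{II}$. For (i), take $\mu_e^A:=w_e\mathbf 1\{e\in A\cap Z\}$. This is a sum of $a$ vectors of $\mathcal M$, and $v^{\top}\mu^A=\sum_{e\in A}h(v_{\{e\}})\ge h(v_A)$.

For $k=1$, (ii) follows from (i). Otherwise let $\ell:=\lfloor k/2\rfloor$, and let $D$ be the largest power of two not exceeding $\min\{\ell,t/\ell\}$. For $d=1,2,4,\dots,D$, let $\xi_d^A$ be given by Lemma 1 with $Y=Z$ and $M=t$. Define

$$
\mu^A:=\xi_D^A+8\sum_{d<D}g_d(a/t)\,\xi_d^A,
$$

where the sum is over powers of two. The degree is at most $2\ell\le k$, and all terms are nonnegative.

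If $a\le4t/D^2$, the first term alone gives $v^{\top}\mu^A\ge h(v_A)$. Otherwise $t/d^2<a\le4t/d^2$ for some $d<D$. Then $8g_d(a/t)\ge1$, and the term with this $d$ suffices. By (4), we can take

$$
\Lambda(A)=\frac{128t}{\ell D}+\frac{1024t}{\ell}\sum_{d<D}\min\Big\{\frac1d,\frac{da}t\Big\}.
$$

The sum splits into two geometric series and is at most $4\sqrt{a/t}$. Also $t/(\ell D)\le2\max\{1,t/\ell^2\}$. ∎

Thus (3) holds with $\Gamma\lesssim t/k$. A decision can have a much smaller loss than this. For $k=1$ such a decision comes from one linear program of polynomial size.

**Proposition 1** *Let $\hat x$ minimize $c(x)+t^{-1/2}\sum_ep_ew_e\chi_e(x)$ over $x\ge0$. Then $f_P(\hat x)\le(1+\sqrt t)\,\mathsf{Opt}(P)$ for all $P\in\mathcal P$.*

**Proof.** Let $x^*$ be optimal for $P$, and put $R(v):=\mathbb E_Ph(v_A)$. The rule in Lemma 2(i) shows that $R(v)\le\sum_ep_ew_ev_e\le tR(v)$ for $v\ge0$. Comparing $\hat x$ with $x^*$ gives

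$$
c(\hat x)\le c(x^*)+\sqrt t\,R(\chi(x^*)).
$$

Let $v:=\chi(\hat x)-\chi(\hat x+x^*)\ge0$. Comparing $\hat x$ with $\hat x+x^*$ gives $\sum_ep_ew_ev_e\le\sqrt t\,c(x^*)$. Since $\chi(\hat x)\le\chi(x^*)+v$, we obtain

$$
R(\chi(\hat x))\le R(\chi(x^*))+\sqrt t\,c(x^*).
$$

It remains to add the two displayed inequalities. ∎

## 3 Estimates for scenarios of bounded size

Let $\mathsf{Val}^*$, $\mathsf{Match}^*$ and $\mathsf{Best}^*$ be the suprema over all instances with given $t$, $k$ and $\lambda$, the dimensions $n$ and $m$ being arbitrary. The following theorem is our main result.

**Theorem 1** *Let $1\le k\le t$ and $\lambda\ge2$, and put $\sigma:=\log(2+t)/\log(2+t/k^4)$. Then*

$$
\mathsf{Val}^*\asymp t/k,\qquad \mathsf{Match}^*\asymp t/k+\min\{\lambda,(t/k)^2\}, \tag{5}
$$

$$
\min\big\{\lambda,\sqrt{t/\sigma},(t/k)^{2/3}\big\}\ \lesssim\ \mathsf{Best}^*\ \lesssim\ \min\big\{\lambda,\sqrt t,(t/k)^{2/3}\big\}. \tag{6}
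$$

We always have $1\le\sigma\le\log_2(2+t)$. The two sides of (6) coincide for $k\ge t^{1/4}\log_2(2+t)$. For $k\le t^{1/4-\delta}$ with $\delta>0$ we have $\sigma\le1/(4\delta)$, so they differ by a factor depending only on $\delta$.

The value and the decision therefore behave differently. The worst-case uncertainty in the value decreases like $1/k$ from the start. For the decision, all marginals up to order $t^{1/4-\delta}$ together improve the worst-case guarantee by only a constant factor over using Proposition 1, or buying nothing when $\lambda$ is small. For large $\lambda$ the improvement begins at about $k=t^{1/4}$, and proceeds with exponent $2/3$. Moment matching can then lose the cube of the necessary factor.

The examples behind the lower bounds have $n$ polynomial in $t$, but $m$ may be exponentially large. The bound $(t/k)^{2/3}$ asserts that a decision exists, and we do not claim a polynomial-time method for finding it.

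The proof rests on three more lemmas. The first turns dual rules into a decision. Its point is that the factors need to be small only on average over sparse random sets $Z$.

**Lemma 3** *Let $J\ge1$. For each $Z\subset U$, fix a dual rule for the indicator vector $\mathbf 1_Z$, with factor $\Lambda_Z(\cdot)$. Suppose that $\mathbb E_Z\Lambda_Z(A)\le K$ for every fixed scenario $A$ and every random set $Z$ satisfying $\mathsf{Prob}\{e\in Z\}\le1/J$ for all $e\in U$. Then $\mathsf{Best}\le2J+2K$.*

**Proof.** Put $\rho:=2J+2K$. The function $f_P(x)-\rho\,\mathsf{Opt}(P)$ is convex in $P$. Hence it suffices to find $x$ that makes it nonpositive at the vertices $P_1,\dots,P_N$ of $\mathcal P$. The function is also convex in $x$, and it does not increase when the coordinates of $x$ are truncated at $1$. By the minimax theorem on $[0,1]^m$, it is enough to find, for each distribution of a random index $j$, a point $\hat x\ge0$ with

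$$
\mathbb E_jf_{P_j}(\hat x)\le\rho\,\mathbb E_j\mathsf{Opt}(P_j). \tag{7}
$$

Let $x^j$ be optimal for $P_j$. Put $\bar x:=\mathbb E_jx^j$, $\hat x:=2J\bar x$ and $\bar R:=\mathbb E_j\mathbb E_{P_j}F_A(x^j)$, so that $\mathbb E_j\mathsf{Opt}(P_j)=c(\bar x)+\bar R$. Splitting elements at the level $1/2$, as in the rounding argument of [15], define

$$
Y:=\Big\{e:\sum_{S\ni e}\bar x_S<\frac1{2J}\Big\},\qquad Z_j:=\{e\in Y:\chi_e(x^j)<1/2\}.
$$

Markov's inequality gives $\mathsf{Prob}\{e\in Z_j\}\le1/J$. Moreover,

$$
\chi(\hat x)\le\mathbf 1_Y\le2\chi(x^j)+\mathbf 1_{Z_j},\qquad \mathbf 1_Y\le2\,\mathbb E_i\chi(x^i), \tag{8}
$$

where $i$ is an independent copy of $j$.

Fix $j$, and let $\mu^A$ be the rule for $\mathbf 1_{Z_j}$. Its mean $\bar\mu\ge0$ is the same under every $P_i$. Hence, by the second part of (8),

$$
\begin{aligned}
\mathbb E_{P_j}h(\mathbf 1_{Z_j\cap A})&\le\mathbf 1_{Z_j}^{\top}\bar\mu\le2\,\mathbb E_i\big[\chi(x^i)^{\top}\bar\mu\big]=2\,\mathbb E_i\mathbb E_{P_i}\big[\chi(x^i)^{\top}\mu^A\big]\\
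&\le2\,\mathbb E_i\mathbb E_{P_i}\big[\Lambda_{Z_j}(A)F_A(x^i)\big].
\end{aligned}
$$

In the last expression $(i,A)$ is independent of $j$, so its average over $j$ is at most $2K\bar R$. The first part of (8) now gives

$$
\mathbb E_jf_{P_j}(\hat x)\le2Jc(\bar x)+2\bar R+2K\bar R,
$$

which implies (7). ∎

We turn to the examples. For two signed measures on subsets of a finite set, write $D\equiv D'$ if they give equal mass to $\{A:T\subset A\}$ for all $T$ with $0\le|T|\le k$. This relation is preserved by linear combinations and by products over disjoint ground sets.

A *$\gamma$-block* consists of a finite set $V$, a family of nonempty subsets covering $V$, called *curves*, and two distributions $G,H$ on subsets of $V$, with the following properties:

- every set in the support of $G$ lies on a curve;
- every set $A$ in the support of $H$ is nonempty and has at most $|A|/\gamma$ points on each curve.

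Our main example comes from Shamir's secret sharing scheme [13]. Given positive integers $s\le L$, take a prime $q\in[L,2L]$ and put $V:=\{1,\dots,L\}\times\mathbb F_q$. The curves are the graphs of the polynomials of degree less than $s$. Let $\phi$ be a uniformly random such polynomial. For $0\le a\le L$, let $G_a$ and $H_a$ be the laws of a uniformly random $a$-element subset of the graph of $\phi(X)$ and of $X^s+\phi(X)$, respectively. For $a\ge1$ they form an $(a/s)$-block, because a polynomial of degree $s$ has at most $s$ roots.

The values of $\phi$ at any $s$ points are independent and uniform. Consequently, for $|T|\le L$,

$$
H_a\{T\subset A\}-G_a\{T\subset A\}=\binom a{|T|}\Delta_T, \tag{9}
$$

where $\Delta_T$ does not depend on $a$ and is zero for $|T|\le s$.

The next lemma shows that rare large sets can make the marginals agree far beyond order $s$. Its polynomial estimate follows Klauck, Špalek and de Wolf [8, Lemma 11]. We use two classical facts, both also stated in [8].

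**(CR)** (Coppersmith and Rivlin [5].) There are absolute constants $C_1\ge1$ and $C_2>0$ such that a polynomial of degree at most $k\le L$, bounded in absolute value by $1$ on $\{0,1,\dots,L\}$, is bounded by $C_1\exp(C_2k^2/L)$ on $[0,L]$.

**(Ch)** (Chebyshev.) A polynomial of degree at most $k$, bounded in absolute value by $1$ on $[-1,1]$, is bounded at the point $1+2y$, $y\ge0$, by $T_k(1+2y)\le\exp(2k\sqrt y)$. Here $T_k$ is the Chebyshev polynomial.

Put $C_0:=4C_1\exp(C_2+2)$.

**Lemma 4** *Let $s\le u\le L$ and $k\le L$ be positive integers with $\eta:=C_0uk^2/(Ls^2)\le1$. Then there are $\varepsilon\in[0,\eta^s]$ and distributions $N_+,N_-$ on subsets of $V$ of size at most $L$ such that*

$$
H_u+\varepsilon N_-\equiv G_u+\varepsilon N_+ .
$$

**Proof.** For $k\le s$ take $\varepsilon=0$. Let $k>s$, and let $\Pi$ be the space of real polynomials of degree at most $k$ that vanish at $0,1,\dots,s$. We claim that

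$$
|\pi(u)|\le\eta^s\max_{a=0,\dots,L}|\pi(a)|,\qquad\pi\in\Pi. \tag{10}
$$

We may assume that the maximum equals $1$. From $\eta\le1$ we get $k^2/L\le s$, so (CR) gives $|\pi|\le C_1\exp(C_2s)$ on $[0,L]$. Put $R:=Ls^2/(2k^2)$, and note that $2u\le R\le L/2$. On $[R,L]$, the polynomial $\pi(y)/\prod_{j=0}^{s-1}(y-j)$ is bounded by $C_1\exp(C_2s)(2/R)^s$.

The decreasing affine map of $[R,L]$ onto $[-1,1]$ sends $u$ to $1+2y$, where $0\le y=(R-u)/(L-R)\le s^2/k^2$. By (Ch),

$$
|\pi(u)|\le u^s\,C_1\exp(C_2s)\,(2/R)^s\exp(2s)\le\eta^s,
$$

which proves (10).

By the Hahn–Banach theorem, there are real numbers $\theta_0,\dots,\theta_L$ with $\varepsilon:=\sum_a|\theta_a|\le\eta^s$ such that $\pi(u)=\sum_a\theta_a\pi(a)$ for all $\pi\in\Pi$. Apply this to $\pi(y)=\binom y\ell$ for $s<\ell\le k$. By (9),

$$
H_u-G_u\equiv\sum_a\theta_a(H_a-G_a).
$$

The right-hand side has the form $\varepsilon(N_+-N_-)$, where $N_+$ and $N_-$ are mixtures of the distributions $G_a$ and $H_a$. ∎

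We now hide one expensive block among $J$ blocks. Covering sets that take one piece from each block appear already in [1, Example 2].

**Lemma 5** *Let $J\ge2$ be an integer. Suppose that a $J$-block satisfies $H+\varepsilon N_-\equiv G+\varepsilon N_+$, where $N_\pm$ are distributions and $0\le\varepsilon\le J^{-2}$. Then there is an instance on $J$ disjoint copies of $V$ with $\lambda=J$ and $\mathsf{Best}\ge J/6$. For $t$ one can take any bound on the total size of $J-1$ sets from the support of $G$ and one set from the support of $H$, $N_+$ or $N_-$.*

**Proof.** Denote the copies by $V_1,\dots,V_J$. The family $\mathfrak S$ contains all unions of $J$ curves, one from each copy, with both weights equal to $1$. It also contains each $V_j$, with $w^I=1$ and $w^{II}=J$.

For a distribution $D$ on subsets of $V$, let $D^{(j)}$ be the product of $D$ on $V_j$ and $G$ on every other copy. Define

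$$
P_j:=\frac1{1+J\varepsilon}\Big(H^{(j)}+\varepsilon N_-^{(j)}+\varepsilon\sum_{i\ne j}N_+^{(i)}\Big),\qquad j=1,\dots,J.
$$

We have $(1+J\varepsilon)P_j\equiv G^{\otimes J}+\varepsilon\sum_iN_+^{(i)}$. Thus all the $P_j$ have the same marginals of order $k$, and these define the instance.

Under $P_j$, buy $V_j$ in the first stage. The rest of the scenario is covered by one union of curves and, with probability at most $J\varepsilon$, one more set $V_i$. Hence $\mathsf{Opt}(P_j)\le2+J^2\varepsilon\le3$.

For $A$ in the support of $H^{(j)}$, the vector $\mu:=J\,\mathbf 1_{A\cap V_j}/|A\cap V_j|$ belongs to $\mathcal M$. By (2),

$$
f_{H^{(j)}}(x)\ge J+\sum_ix_{V_i}-Jx_{V_j}.
$$

The average of the right-hand side over $j$ is $J$. So for every $x$ there is $j$ with $f_{P_j}(x)\ge J/(1+J\varepsilon)\ge J/2$. ∎

**Proof of Theorem 1.** *Upper bounds.* Inequality (3) holds with $\Gamma\lesssim t/k$. It gives $\mathsf{Val}\le\Gamma$ and, applied twice, $\mathsf{Match}\le\Gamma^2$.

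Postponing all purchases to the second stage shows that $f_P(0)\le\lambda\,\mathsf{Opt}(P)$, so $\mathsf{Best}\le\lambda$. If $x$ is optimal for $Q$, then also

$$
f_P(x)\le c(x)+f_P(0)\le\mathsf{Opt}(Q)+\lambda\,\mathsf{Opt}(P)\le(\Gamma+\lambda)\,\mathsf{Opt}(P).
$$

This proves the upper bounds in (5).

A random set $Z$ as in Lemma 3 satisfies $\mathbb E|A\cap Z|\le t/J$. By Lemma 2 and Jensen's inequality, for every $J\ge1$,

$$
\mathsf{Best}\lesssim J+\frac tJ\qquad\text{and}\qquad\mathsf{Best}\lesssim J+\frac t{k^2}+\frac t{k\sqrt J}.
$$

For $k\le t^{1/4}$ we have $\sqrt t\le(t/k)^{2/3}$, and we use the first estimate with $J=\sqrt t$. For $k>t^{1/4}$ we use the second with $J=(t/k)^{2/3}$, noting that $t/k^2\le J\le\sqrt t$. This proves the upper bound in (6).

*Lower bounds in (5).* Take the polynomial block with $s=k$ and $L=t$, so that $G_t\equiv H_t$ by (9). Put $\gamma:=t/k$. Let $\mathfrak S$ consist of the curves, with unit weights. Then $\mathsf{Opt}(G_t)\le1$, while (2) with $\mu=\mathbf 1_A/k$ gives $\mathsf{Opt}(H_t)\ge\gamma$. Hence $\mathsf{Val}^*\ge t/k$.

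Now add the set $V$, with $w^I=\gamma/2$ and $w^{II}=\gamma$. The same $\mu$ gives $f_{H_t}(x)\ge\gamma-\gamma x_V/2$, and buying $V$ costs $\gamma/2$. So every optimal solution for $H_t$ has $x_V\ge1$. Such a solution costs at least $\gamma/2$ under $G_t$, and therefore $\mathsf{Match}^*\ge t/(2k)$.

For the remaining term we may assume $t\ge4k$, since $\mathsf{Match}\ge1$. Take two copies $V_1,V_2$ of the block with $s=k$ and $L=\lfloor t/2\rfloor$. Put $\gamma:=L/k$ and $\beta:=\min\{\lambda,\gamma^2\}$. Let $\mathfrak S$ consist of:

- the curves of $V_1$, with both weights $1$;
- the unions of $V_1$ with a curve of $V_2$, with both weights $\gamma$;
- the set $V_2$, with $w^I=1$ and $w^{II}=\beta$.

Let $P:=G_L\otimes H_L$ and $Q:=H_L\otimes G_L$. Then $P\equiv Q$, $\mathsf{Opt}(P)\le2$ and $f_Q(0)\le\gamma$. By (2) with $\mu=\mathbf 1_{A\cap V_1}/k$, we have $f_Q(x)\ge\gamma+x_{V_2}$. So every $x$ optimal for $Q$ has $x_{V_2}=0$. For such $x$, (2) with $\mu=(\beta/L)\mathbf 1_{A\cap V_2}$ gives $f_P(x)\ge\beta$. Hence $\mathsf{Match}^*\ge\beta/2$, which completes the proof of (5).

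*Lower bound in (6).* Put $\alpha:=1/(6C_0)$ and

$$
L:=\lfloor t/2\rfloor,\qquad s:=\big\lceil\max\{2\sigma,(k^4/t)^{1/3}\}\big\rceil,\qquad J:=\big\lfloor\min\{\lambda,\alpha\sqrt{t/s}\}\big\rfloor,\qquad u:=sJ.
$$

The left-hand side of (6) is $\lesssim J+1$. Since $\mathsf{Best}\ge1$, we may assume $J\ge2$. Then $Ju\le\alpha^2t$ and $k^4\le ts^3\le\alpha^6t^4$. It follows that $s\le u\le t/3\le L$ and $k\le L$. Furthermore,

$$
\eta=\frac{C_0Jk^2}{Ls}\le\frac12\Big(\frac{k^4}{ts^3}\Big)^{1/2}\le\frac12\min\Big\{1,\frac{k^4}t\Big\}^{1/2}\le\Big(2+\frac t{k^4}\Big)^{-1/2}.
$$

Since $s\ge2\sigma$, this gives $\eta^s\le1/(2+t)\le J^{-2}$.

By Lemma 4, the $J$-block with distributions $G_u,H_u$ satisfies the assumption of Lemma 5. The resulting scenarios have at most $(J-1)u+L\le t$ elements, and $J\le\lambda$. Thus $\mathsf{Best}^*\ge J/6$. ∎

## 4 Estimates for scenarios of arbitrary size

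In the examples above, scenarios occupy a small part of the universe. When $n$ itself is the parameter, higher marginals help from the start. Let $\mathsf{Val}_n^*$ and $\mathsf{Best}_n^*$ be the suprema over all instances with $|U|=t=n$ and given $k$ and $\lambda$, the number of sets being arbitrary.

**Theorem 2** *Let $1\le k\le n$ and $\lambda\ge2$, and put $\nu:=(n/k)/\log_2(2n/k)$. Then*

$$
\frac n{k^2}+\nu^{1/2}\ \lesssim\ \mathsf{Val}_n^*\ \lesssim\ \frac n{k^2}+\Big(\frac nk\Big)^{2/3},
$$

$$
\min\Big\{\lambda,\frac{\sqrt n}k+\nu^{1/3}\Big\}\ \lesssim\ \mathsf{Best}_n^*\ \lesssim\ \min\Big\{\lambda,\frac{\sqrt n}k+\Big(\frac nk\Big)^{2/5}\Big\}.
$$

*In particular, $\mathsf{Val}_n^*\asymp n/k^2$ for $k\le n^{1/4}$, and $\mathsf{Best}_n^*\asymp\min\{\lambda,\sqrt n/k\}$ for $k\le n^{1/6}$.*

So for $k\le n^{1/4}$, the Linial–Nisan estimate for one set holds for every weighted set system. It cannot hold for all $k$. Determining the value within a constant factor requires $k\gtrsim n$ in general, whereas $k\asymp\sqrt n$ suffices for one set. Beyond the stated ranges our bounds in general leave a polynomial gap, and we do not know the right exponents there.

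One more dual rule is needed. It treats the most valuable elements of a scenario by Lemma 1. All the others are treated by a single fixed vector, the proportionally fair point of $\mathcal M$ (cf. [7]).

**Lemma 6** *Let $v\in\mathbb R_+^U$ vanish outside a set $Z$ of $z$ elements. Then $v$ has a dual rule with constant factor $\Lambda\lesssim1+z/k^2+(z/k)^{2/3}$.*

**Proof.** By Lemma 2(i) we may assume $k\ge4$ and $z\ge1$. Put

$$
\ell:=\lfloor k/4\rfloor,\qquad d:=\max\big\{1,\lfloor\min\{\ell,(z/\ell)^{1/3}\}\rfloor\big\},\qquad\tau:=z/d^2\ge1.
$$

Let $\hat\mu$ maximize $\sum_{e\in Z}\log\mu_e$ over the vectors of $\mathcal M$ that vanish outside $Z$. The optimality condition gives

$$
\sum_{e\in Z}\mu_e/\hat\mu_e\le z,\qquad\mu\in\mathcal M. \tag{11}
$$

Enumerate $Z$ as $e_1,\dots,e_z$ in nonincreasing order of $v_e\hat\mu_e$, and let $Y_i:=\{e_1,\dots,e_i\}$. Let $\xi_i^A$ be given by Lemma 1 with $Y=Y_i$ and $M=z$. Put $\omega(j):=2\tau^{-1}\big(1-g_d(j/(8z))\big)^2$ and

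$$
\mu^A:=d^2\hat\mu_A+\xi_z^A+\sum_{i=1}^z\mathbf 1\{e_i\in A\}\,\omega(|A\cap Y_i|)\,\xi_i^A .
$$

The degree is at most $1+2d+\ell\le k$. All terms are nonnegative and vanish outside $A$.

By (4), $\omega(j)\le2\tau^{-1}\min\{1,8\tau/j\}^2$, so $\sum_{j=1}^z\omega(j)\le32$. The numbers $|A\cap Y_i|$ with $e_i\in A$ are distinct. Hence we can take $\Lambda=d^2+33\cdot128\max\{1,z/(\ell d)\}$, which has the required order.

It remains to show that $v^{\top}\mu^A\ge h(v_A)$. If $|A\cap Z|\le4\tau$, the term $\xi_z^A$ suffices. Otherwise take an integer $j\in[\tau,4\tau]$, and let $e_i$ be the $j$-th element of $A\cap Z$. By (11) and the choice of the order,

$$
h(v_{A\setminus Y_i})\le z\,v_{e_i}\hat\mu_{e_i}\le(z/j)\,v^{\top}\hat\mu_A\le d^2v^{\top}\hat\mu_A .
$$

Together with Lemma 1(ii), this yields

$$
h(v_A)\le d^2v^{\top}\hat\mu_A+v^{\top}\xi_i^A. \tag{12}
$$

There are at least $2\tau$ such integers $j$, and each has $\omega(j)\ge1/(2\tau)$ by (4). So the vectors $\xi_i^A$ that satisfy (12) enter $\mu^A$ with total weight at least one, and the claim follows. ∎

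**Proof of Theorem 2.** *Upper bounds.* The bound on $\mathsf{Val}_n^*$ follows from Lemma 6 and (3). A random set $Z$ as in Lemma 3 has $\mathbb E|Z|\le n/J$, so by Jensen's inequality

$$
\mathsf{Best}\lesssim J+\frac n{Jk^2}+\Big(\frac n{Jk}\Big)^{2/3}.
$$

Take $J=\max\{\sqrt n/k,(n/k)^{2/5}\}$, and recall that $\mathsf{Best}\le\lambda$.

*The terms $n/k^2$ and $\sqrt n/k$.* The first is the lower bound of [10]. We derive both from an explicit construction in the manner of [16]. We may assume $b:=\lfloor n/k^2\rfloor\ge2$. Consider the $k+2$ nodes $1$ and $bi^2$, $0\le i\le k$. For a node $a$, put $\theta_a:=\prod_{a'\ne a}(a'-a)^{-1}$, the product being over the other nodes.

Up to a common sign, these are the coefficients of a divided difference. So $\sum_a\theta_a\pi(a)=0$ for all polynomials $\pi$ of degree at most $k$. We have $\theta_0>0>\theta_1$, and

$$
\sum_{i=1}^k\frac{|\theta_{bi^2}|}{\theta_0}=\sum_{i=1}^k\frac{2\,(k!)^2}{(bi^2-1)(k-i)!\,(k+i)!}\le\sum_{i\ge1}\frac4{bi^2}\le\frac7b .
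$$

Define $Q$ by drawing a size $a$ with probability proportional to $[\theta_a]_+$ and then a uniformly random set of that size. Define $P$ in the same way from $[-\theta_a]_+$. Then $P\equiv Q$, $P\{A\ne\emptyset\}=1$ and $Q\{A\ne\emptyset\}\le7/b$.

Let $\mathfrak S=\{U\}$, with $w^I=1$ and $w^{II}=\gamma\ge1$. Then $\mathsf{Opt}(P)=1$ and $\mathsf{Opt}(Q)\le7\gamma/b$. The choice $\gamma=1$ gives $\mathsf{Val}\ge b/7$. For $\gamma=\min\{\lambda,\sqrt b\}$, a decision $x\le1/2$ loses at least $\gamma/2$ under $P$, and a decision $x\ge1/2$ loses at least $\gamma/14$ under $Q$.

*The terms with $\nu$.* We replace polynomials by a random linear code, as in the Gilbert–Varshamov argument. Let $q\ge13$ be prime, and let $L:=kq\lceil\log_2q\rceil$. Choose a $5k\times L$ matrix $B$ over $\mathbb F_q$ and a row vector $y\in\mathbb F_q^L$, independently and uniformly.

The probability that some $k$ columns of $B$ are linearly dependent is at most $\binom Lkq^{k-5k}\le q^{-k}$. By Chernoff's bound, the probability that some word $y+\psi B$, $\psi\in\mathbb F_q^{5k}$, has at least $6L/q$ zeros is at most $q^{5k}2^{-6L/q}\le q^{-k}$. Fix $B$ and $y$ for which neither event occurs.

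In $V:=\{1,\dots,L\}\times\mathbb F_q$, let the curves be the graphs of the words $\psi B$. Let $G$ and $H$ be the laws of the graphs of $\psi B$ and $y+\psi B$, with $\psi$ uniform. This is a $(q/6)$-block with $G\equiv H$ and $|V|=kq^2\lceil\log_2q\rceil$.

Taking the curves with unit weights gives $\mathsf{Val}\ge q/6$, by (2) with $\mu=(q/(6L))\mathbf 1_A$. Lemma 5 with $\varepsilon=0$ and $J=\lfloor\min\{\lambda,q/6\}\rfloor$ gives $\mathsf{Best}\ge J/6$ on at most $q|V|$ elements.

We may assume that $\nu$ is large. Choose the prime $q$ in $[\nu^{1/2}/2,\nu^{1/2}]$ in the first case and in $[\nu^{1/3}/2,\nu^{1/3}]$ in the second. In both cases at most $n$ elements are used. The universe is completed by elements that are never requested, each covered by a singleton with unit weights. ∎

## References

[1] Agrawal, S., Ding, Y., Saberi, A. and Ye, Y., Correlation robust stochastic optimization, *Proceedings of SODA* (2010); arXiv:0902.1792.

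[2] Bogdanov, A., Ishai, Y., Viola, E. and Williamson, C., Bounded indistinguishability and the complexity of recovering secrets, *Proceedings of CRYPTO* (2016).

[3] Boyer, M., Brassard, G., Høyer, P. and Tapp, A., Tight bounds on quantum searching, *Fortschritte der Physik*, 46, 493–505 (1998).

[4] Charikar, M., Chekuri, C. and Pál, M., Sampling bounds for stochastic optimization, *Proceedings of APPROX-RANDOM*, 257–269 (2005).

[5] Coppersmith, D. and Rivlin, T.J., The growth of polynomials bounded at equally spaced points, *SIAM J. Mathematical Analysis*, 23, 970–983 (1992).

[6] Høyland, K. and Wallace, S.W., Generating scenario trees for multistage decision problems, *Management Science*, 47, 295–307 (2001).

[7] Kelly, F., Charging and rate control for elastic traffic, *European Transactions on Telecommunications*, 8, 33–37 (1997).

[8] Klauck, H., Špalek, R. and de Wolf, R., Quantum and classical strong direct product theorems and optimal time-space tradeoffs, *SIAM J. Computing*, 36, 1472–1493 (2007); numbering as in arXiv:quant-ph/0402123.

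[9] Kuhn, D., Wiesemann, W. and Georghiou, A., Primal and dual linear decision rules in stochastic and robust optimization, *Mathematical Programming*, 130, 177–209 (2011).

[10] Linial, N. and Nisan, N., Approximate inclusion-exclusion, *Combinatorica*, 10, 349–365 (1990).

[11] Mehrotra, S. and Papp, D., Generating moment matching scenarios using optimization techniques, *SIAM J. Optimization*, 23, 963–999 (2013).

[12] Nemirovski, A. and Shapiro, A., On complexity of Shmoys–Swamy class of two-stage linear stochastic programming problems, preprint, Optimization Online (2006).

[13] Shamir, A., How to share a secret, *Communications of the ACM*, 22, 612–613 (1979).

[14] Sherstov, A.A., Approximate inclusion-exclusion for arbitrary symmetric functions, *Computational Complexity*, 18, 219–247 (2009).

[15] Shmoys, D.B. and Swamy, C., Stochastic optimization is (almost) as easy as deterministic optimization, *Proceedings of FOCS*, 228–237 (2004).

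[16] Špalek, R., A dual polynomial for OR, arXiv:0803.4516 (2008).
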